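# Convergence and Oscillation of Iterative Multiplicative Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative filter of Bergmann, Fitschen, Persch and Steidl labels data by alternating a geometric averaging of label assignment vectors with a projection that keeps all entries at least $\varepsilon$. Its authors proved convergence for $\varepsilon=0$, where the limit is typically a constant labeling, and left open the case $\varepsilon>0$ used in practice. We prove that the iteration terminates after finitely many steps, for almost all data at vertices, if the weight of each pixel on itself exceeds an explicit bound. The bound tends to $1/2$ as $\varepsilon\to0$, and the weights need not be symmetric. The constant $1/2$ is optimal: for three or more labels and every $\varepsilon$, there are symmetric weights with self-weights arbitrarily close to $1/2$ for which labels change forever on an open set of data. A second construction gives oscillations that survive perturbations of the weights. For two labels, symmetric weights always give convergence.

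## 1 Introduction

In supervised labeling each of $n$ pixels receives one of $K$ labels. The choice should fit the features of the pixel and agree with the choices made in its neighborhood. Building on a scheme of Åström, Petra, Schmitzer and Schnörr [2], Bergmann, Fitschen, Persch and Steidl [3] proposed a simple algorithm for this task. Every pixel carries a probability vector, which is multiplied by a weighted geometric mean of the neighboring vectors. The product is then projected onto the $\varepsilon$ probability simplex
$$
\Delta_{K,\varepsilon}:=\Big\{w\in\mathbb R^K:\ \sum_{k=1}^K w_k=1,\ w_k\ge\varepsilon\Big\}.
$$
The weights form a stochastic matrix $P=(\rho_{i,j})$, and the data enter through the initial matrix $A$.

The main result [3, Theorem 2.4] concerns $\varepsilon=0$. It says that the iterates converge for every symmetric $P$, and it characterizes when the limits are vertices. However, these limits typically assign the same label to all pixels [3, Corollary 2.6]. The algorithm is therefore run with $\varepsilon=10^{-10}$. For this version convergence to vertices was observed in all experiments, and its analysis is the first open question in [3, Section 5].

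Later work concentrated on the continuous assignment flow, see the survey [9]. The closest results are due to Zern, Zeilmann and Schnörr [10]. They prove convergence of that flow for symmetrizable weights, and they analyze a different discretization which avoids the constant limits. We know of no convergence analysis of the multiplicative filter with $\varepsilon>0$.

We give such an analysis. Its central quantity is the smallest self-weight $\min_i\rho_{i,i}$. If it exceeds an explicit number $\rho^*(K,\varepsilon)$, the iteration is stationary after finitely many steps for every $A$, and it ends at vertices for almost every $A$ (Theorem 2.4). No symmetry is needed, and every labeling occurs as a limit. We have $\rho^*\to1/2$ as $\varepsilon\to0$. For every $K\ge3$ and every $\varepsilon$, no bound below $1/2$ guarantees convergence, even for symmetric weights and almost all data (Theorem 2.7). So the convergence observed in [3] does not hold in general. It also fails on an open set of weight matrices (Theorem 2.9). Three labels are necessary for this, since for $K=2$ the algorithm reduces to a classical projected gradient method. Finally, we give an explicit data-dependent value of $\varepsilon$ below which the constant labeling returns (Theorem 2.5).

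Section 2 contains the analysis. We rewrite the algorithm in Subsection 2.1, prove convergence in Subsection 2.2, and construct oscillations in Subsection 2.3. Section 3 compares the results with those for related schemes. Section 4 applies them to image grids, and Section 5 lists what remains open.

## 2 Multiplicative Filtering on the $\varepsilon$ Probability Simplex

### 2.1 The Algorithm in Logarithmic Coordinates

Throughout, $K\ge2$ and $0<\varepsilon<1/K$. The matrix $P\in\mathbb R^{n,n}$ is stochastic, i.e., nonnegative with row sums one. We write $x_i$ for the $i$-th row of $x\in\mathbb R^{n,K}$, $\mathbf e_k$ for the $k$-th unit vector and $\mathbf 1$ for the vector of ones. Products $\circ$, powers, logarithms and maxima of vectors are componentwise. Let $\mathcal A$ be the set of $n\times K$ matrices with positive entries and row sums one. Openness and measure in $\mathcal A$ refer to its affine hull.

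Starting from $W^{(0)}:=A\in\mathcal A$, Algorithm 1 of [3] computes
$$
U_i^{(r+1)}=W_i^{(r)}\circ\prod_{j=1}^n\big(W_j^{(r)}\big)^{\rho_{i,j}},
\qquad
W_i^{(r+1)}=\max\big\{\varepsilon\mathbf 1,\ \tau U_i^{(r+1)}\big\}, \tag{1}
$$
where $\tau=\tau(i,r)>0$ makes the entries sum to one. The second formula is the Kullback–Leibler projection onto $\Delta_{K,\varepsilon}$, see [3, Lemma 2.9 and Corollary 2.10]. The label of pixel $i$ is the position of the largest entry of $W_i^{(r)}$. As in [3, Theorem 2.4], we study the whole sequence in exact arithmetic, without a stopping rule.

Set $x^{(r)}:=\log(W^{(r)}/\varepsilon)$. Then $\Delta_{K,\varepsilon}$ becomes
$$
X:=\Big\{z\in\mathbb R_{\ge0}^K:\ \sum_{k=1}^K \mathrm e^{z_k}=1/\varepsilon\Big\}.
$$
We use the positive numbers
$$
L_m:=\log\Big(1+\frac{1-K\varepsilon}{m\varepsilon}\Big),\quad m=1,\dots,K,\qquad L:=L_1,
$$
which decrease in $m$. We have $X\subset[0,L]^K$, and the vertices of $\Delta_{K,\varepsilon}$ correspond to the points $L\mathbf e_k$.

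For $y\in\mathbb R^K$ there is a unique $\theta(y)\in\mathbb R$ with
$$
T(y):=\max\{0,\ y-\theta(y)\mathbf 1\}\in X .
$$
The function $\theta$ is monotone and satisfies $\theta(y+c\mathbf 1)=\theta(y)+c$. Hence $\theta$ and $T$ are continuous, and (1) reads
$$
x^{(r+1)}=\Phi(x^{(r)}),\qquad \Phi(x)_i:=T\big(x_i+(Px)_i\big).
$$
In particular, $x^{(r)}\in X^n$ for $r\ge1$. With $\operatorname{supp}z:=\{k:z_k>0\}$, the definition of $T$ gives
$$
T(y)_k-T(y)_l=y_k-y_l\quad\text{for } k,l\in\operatorname{supp}T(y), \tag{2}
$$
$$
T(y)=L\mathbf e_k\quad\text{if } y_k-y_l\ge L\text{ for all } l\neq k. \tag{3}
$$

We also need the edges of $X$. For labels $p\ne q$ and $u\in[-L,L]$ put
$$
\varphi(u):=\log\frac{1+\mathrm e^{L}}{1+\mathrm e^{-u}},\qquad
E_{pq}(u):=\varphi(u)\mathbf e_p+\varphi(-u)\mathbf e_q .
$$
Then $\varphi(-L)=0$, $\varphi(L)=L$, $0<\varphi'<1$ and $\varphi(u)-\varphi(-u)=u$. The curve $E_{pq}$ parametrizes the points of $X$ with support in $\{p,q\}$. Let $[u]:=\max\{-L,\min\{L,u\}\}$.

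**Lemma 2.1.** *Let $g\in\mathbb R^K$ satisfy $g_k\le\min\{g_p,g_q\}$ for all $k\ne p,q$, and let $y=E_{pq}(u)+g$. Then*
$$
T(y)=E_{pq}\big([u+g_p-g_q]\big)\qquad\text{and}\qquad\theta(y)\ge\min\{g_p,g_q\}.
$$

*Proof.* Since $E_{pq}(u)=E_{qp}(-u)$, we may assume $g_p\ge g_q$. Put $u':=[u+g_p-g_q]\ge u$ and $\theta:=y_p-\varphi(u')$. From $\varphi(u')-\varphi(u)\le u'-u\le g_p-g_q$ we get $\theta\ge g_q$. Hence $y_k\le\theta$ for $k\neq p,q$. Further,
$$
y_q-\theta=\varphi(u')-(u+g_p-g_q).
$$
This equals $\varphi(-u')$ if $u+g_p-g_q\le L$. Otherwise it is negative and $u'=L$. In both cases $\max\{0,y-\theta\mathbf 1\}=E_{pq}(u')\in X$, so $\theta=\theta(y)$. ∎

### 2.2 Convergence Analysis for $\varepsilon>0$

Our bound for the self-weights is
$$
\rho^*=\rho^*(K,\varepsilon):=\frac{L_1}{L_1+L_{K-1}} .
$$
Since $0\le L_1-L_{K-1}\le\log(K-1)$, it satisfies
$$
\frac12\le\rho^*\le\frac12+\frac{\log(K-1)}{2L}. \tag{4}
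$$
Above this bound, an entry that has reached $\varepsilon$ stays there.

**Lemma 2.2.** *If $\rho_{i,i}\ge\rho^*$ and $x\in X^n$, then $\operatorname{supp}\Phi(x)_i\subseteq\operatorname{supp}x_i$.*

*Proof.* Let $a:=\rho_{i,i}$, $J:=\operatorname{supp}x_i$ and $m:=|J|$. We may assume $m\le K-1$. Every $z\in X$ satisfies
$$
\sum_{k\in J}\mathrm e^{z_k}\le 1/\varepsilon-(K-m)=m\,\mathrm e^{L_m},
$$
with equality for $z=x_i$. For $y:=x_i+(Px)_i$ we have $T(y)_k\ge(1+a)x_{i,k}-\theta(y)$. Jensen's inequality yields
$$
m\,\mathrm e^{L_m}\ge\sum_{k\in J}\mathrm e^{T(y)_k}\ge \mathrm e^{-\theta(y)}\sum_{k\in J}\big(\mathrm e^{x_{i,k}}\big)^{1+a}\ge \mathrm e^{-\theta(y)}\,m\,\mathrm e^{(1+a)L_m}.
$$
Thus $\theta(y)\ge aL_m\ge aL_{K-1}\ge(1-a)L$. For $l\notin J$ we have $y_l\le(1-a)L$, so $T(y)_l=0$. ∎

For a tuple $S=(S_1,\dots,S_n)$ of nonempty label sets define a face and a seminorm by
$$
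X_S:=\{x\in X^n:\operatorname{supp}x_i=S_i\text{ for all }i\},\qquad
\|y\|_S:=\max_i\max_{k,l\in S_i}(y_{i,k}-y_{i,l}).
$$
The face $X_S$ is a smooth manifold of dimension $\sum_i(|S_i|-1)$. We call $d\in\mathbb R^{n,K}$ *$S$-balanced* if each row $d_i$ vanishes outside $S_i$ and
$$
\min_{k\in S_i}d_{i,k}\le0\le\max_{k\in S_i}d_{i,k}.
$$
The sums $\sum_{k\in S_i}\mathrm e^{x_{i,k}}$ are constant on $X_S$. Therefore differences of points of $X_S$ and tangent vectors of $X_S$ are $S$-balanced.

**Lemma 2.3.** *Let $\rho:=\min_i\rho_{i,i}$. Every $S$-balanced $d$ satisfies*
$$
\|d\|_S\ge\max_{i,k}|d_{i,k}|\qquad\text{and}\qquad\|(I_n+P)d\|_S\ge2\rho\,\|d\|_S .
$$

*Proof.* Zero and all entries of $d_j$ lie between the minimum and the maximum of $d_j$ on $S_j$. This gives the first inequality. It also gives $|d_{j,k}-d_{j,l}|\le\|d\|_S$ for all $j,k,l$. Choose $i$ and $k,l\in S_i$ with $d_{i,k}-d_{i,l}=\|d\|_S$. Then $y:=(I_n+P)d$ satisfies
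$$
y_{i,k}-y_{i,l}\ge(1+\rho_{i,i})\|d\|_S-(1-\rho_{i,i})\|d\|_S\ge2\rho\|d\|_S. \qquad∎
$$

We can now prove the main convergence theorem. We call $P$ *reversible* if $\pi_i\rho_{i,j}=\pi_j\rho_{j,i}$ for some positive numbers $\pi_i$. This includes all symmetric $P$.

**Theorem 2.4.**

i) *Let $\rho_{i,i}>\rho^*(K,\varepsilon)$ for all $i$. Then, for every $A\in\mathcal A$, the sequence (1) is constant after finitely many steps. For all $A$ in an open set of full measure, each row of the limit is a vertex of $\Delta_{K,\varepsilon}$. Each of the $K^n$ labelings is obtained from a nonempty open set of matrices $A$.*

ii) *Let $K=2$ and let $P$ be reversible. Then, for every $A\in\mathcal A$, the sequence (1) converges at a geometric rate.*

*Proof.* i) Let $\rho:=\min_i\rho_{i,i}$, so that $2\rho>1$ by (4).

1. *Termination.* If $x,x',\Phi(x),\Phi(x')$ all lie in $X_S$, then (2) and Lemma 2.3 give
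$$
\|\Phi(x)-\Phi(x')\|_S=\|(I_n+P)(x-x')\|_S\ge2\rho\,\|x-x'\|_S .
$$
Since $X_S$ is bounded, at most one of its points has its whole orbit in $X_S$. By Lemma 2.2 there are $S$ and $r_0$ with $x^{(r)}\in X_S$ for all $r\ge r_0$. Consequently $x^{(r_0)}=x^{(r_0+1)}$. We also see that each face contains at most one fixed point.

2. *Open basins.* Let $x^*_i=L\mathbf e_{\ell(i)}$ for a labeling $\ell$, and let $y:=(I_n+P)x^*$. Then $y_{i,\ell(i)}-y_{i,k}\ge2\rho L>L$ for $k\ne\ell(i)$. By (3), $\Phi$ maps a neighborhood of $x^*$ in $\mathbb R^{n,K}$ to $x^*$. Hence the set of all $A$ whose orbit reaches $x^*$ is open. It contains $\varepsilon\exp x^*$.

3. *Full measure.* Call $N\subseteq X^n$ *negligible* if $N\cap X_S$ is a null set of the manifold $X_S$ for every $S$. In dimension zero this means that the intersection is empty. By step 1, the fixed points with a non-vertex row form a negligible set $N_0$. We show that preimages of negligible sets are negligible.

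   Let $\Pi_S$ be the quotient map from $\mathbb R^{n,K}$ onto $Y_S:=\mathbb R^{n,K}/\{y:\|y\|_S=0\}$. Then $\dim Y_S=\dim X_S$. By Lemma 2.3, the map $\Pi_S(I_n+P)\colon X_S\to Y_S$ has an injective, and hence bijective, differential. If $S'_i\subseteq S_i$ for all $i$, then $\Pi_{S'}$ is $\Pi_S$ followed by a linear surjection. Thus $\Pi_{S'}(I_n+P)\colon X_S\to Y_{S'}$ is a submersion.

   Let $N$ be negligible, $x\in X_S$ and $\Phi(x)\in N$. By Lemma 2.2 and (2), for one of these finitely many $S'$,
$$
\Pi_{S'}(I_n+P)x=\Pi_{S'}\Phi(x)\in\Pi_{S'}(N\cap X_{S'}). \tag{5}
$$
   The set on the right is null in $Y_{S'}$. Preimages of null sets under submersions are null, so $\Phi^{-1}(N)\cap X^n$ is negligible. Therefore the points of $X^n$ whose orbit meets $N_0$ form a negligible set $N_1$.

   It remains to treat the first iteration. Let $S^0$ be the tuple of full label sets. The map $A\mapsto\Pi_{S^0}\log(A/\varepsilon)$ is a diffeomorphism from $\mathcal A$ onto $Y_{S^0}$. The strictly diagonally dominant matrix $I_n+P$ induces an automorphism of $Y_{S^0}$. Hence $A\mapsto\Pi_{S'}(I_n+P)\log(A/\varepsilon)$ is a submersion for every $S'$. As in (5), the set of all $A$ with $x^{(1)}\in N_1$ is null.

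ii) By Lemma 2.1, the numbers $u_i^{(r)}:=x^{(r)}_{i,1}-x^{(r)}_{i,2}$ satisfy
$$
u^{(r+1)}=[u^{(r)}+Pu^{(r)}],\qquad r\ge1. \tag{6}
$$
This is the brain-state-in-a-box iteration [1]. We use the energy of Golden [5] and the error bound argument of Luo and Tseng [7], which we include for completeness.

Equip $\mathbb R^n$ with $\langle u,v\rangle:=\sum_i\pi_iu_iv_i$. Then $P$ is self-adjoint with norm one, and $[\,\cdot\,]$ is the orthogonal projection onto $B:=[-L,L]^n$. For $u\in B$ write $u^+:=[u+Pu]$, $d:=u^+-u$ and $f(u):=\frac12\langle u,Pu\rangle$. The projection satisfies
$$
\langle Pu-d,\ z-u^+\rangle\le0\qquad\text{for all }z\in B. \tag{7}
$$
Taking $z=u$ gives
$$
f(u^+)-f(u)=\langle Pu,d\rangle+\tfrac12\langle d,Pd\rangle\ge\tfrac12\|d\|^2. \tag{8}
$$
So $f(u^{(r)})$ increases to a limit $f^*$, and the steps tend to zero. In particular, fixed points exist.

If two fixed points $u,u'$ lie in the relative interior of the same face of $B$, then $Pu$ and $Pu'$ vanish wherever $u$ and $u'$ differ. Hence $f(u)-f(u')=\frac12\langle Pu+Pu',u-u'\rangle=0$. Thus $f$ takes only finitely many values at fixed points.

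The box is a finite union of polytopes on which $u\mapsto d$ is affine. On those without a fixed point, $\|d\|$ is bounded away from zero. On the others we apply Hoffman's theorem [6]: the distance to the solution set of a solvable system of linear inequalities is at most a constant times the violation. So there is $C$ such that each $u\in B$ has a fixed point $\bar u$ with $\|u-\bar u\|\le C\|d\|$. By (7) with $z=\bar u$,
$$
f(\bar u)-f(u^+)=\langle Pu,\bar u-u^+\rangle+\tfrac12\langle P(\bar u+u^+-2u),\bar u-u^+\rangle\le C'\|d\|^2,
$$
where $C':=(C+1)+\frac12(C+1)^2$.

Along the orbit, $f(\bar u^{(r)})\to f^*$, so $f(\bar u^{(r)})=f^*$ for large $r$. Together with (8), the numbers $\delta_r:=f^*-f(u^{(r)})$ then satisfy $\delta_{r+1}\le2C'(\delta_r-\delta_{r+1})$. They decay geometrically, and by (8) so do the steps. ∎

For fixed generic data, small $\varepsilon$ gives termination without any condition on the self-weights. The limit is then the constant labeling found for $\varepsilon=0$ in [3, Corollary 2.6].

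**Theorem 2.5.** *Let $n\ge2$ and let $P$ be symmetric and irreducible, with second largest eigenvalue $\lambda_2$. Suppose that, for some label $k$,*
$$
c:=\min_{l\ne k}\frac1n\sum_{j=1}^n\log\frac{A_{j,k}}{A_{j,l}}>0 .
$$
*Put $\omega:=\max_{j,l,m}\log(A_{j,l}/A_{j,m})$, and choose an integer $R\ge1$ with $\big(\frac{1+\lambda_2}2\big)^R\sqrt n\,\omega\le c/2$. If $\varepsilon\le\frac1K\exp(-2^R\omega)$, then all rows of $W^{(r)}$ equal the $k$-th vertex of $\Delta_{K,\varepsilon}$ for $r\ge\max\{R,\ 1+\log_2(L/c)\}$.*

*Proof.* Entries in one row of $(I_n+P)^r\log A$ differ by at most $2^r\omega$. After exponentiation and row normalization, all entries are therefore at least $\varepsilon$ for $r\le R$. By induction, this normalized matrix is $W^{(r)}$.

Let $m_r:=\min_i\min_{l\ne k}(x^{(r)}_{i,k}-x^{(r)}_{i,l})$. The matrix $\frac12(I_n+P)$ fixes constant vectors and has norm $\frac{1+\lambda_2}2$ on their orthogonal complement. Applying its $R$-th power to the vectors $(\log(A_{j,k}/A_{j,l}))_j$ gives $m_R\ge2^{R-1}c$.

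Now let $m_r>0$. In each row of $(I_n+P)x^{(r)}$, entry $k$ exceeds all others by at least $2m_r$. Either $T$ maps this row to $L\mathbf e_k$, or the second largest entry stays positive and (2) preserves the gap. Hence $m_{r+1}\ge\min\{L,2m_r\}$. It follows that $m_r\ge\min\{L,2^{r-1}c\}$ for $r\ge R$. Finally, $m_r\ge L$ means $x_i^{(r)}=L\mathbf e_k$ for all $i$. ∎

### 2.3 Oscillating Iterations

We now show that Theorem 2.4 extends neither to self-weights below $1/2$ in part i) nor to three labels in part ii). Put
$$
\psi(v):=\varphi(v)+\varphi(-v).
$$
Then $\psi'(v)=-\tanh(v/2)$ and $\psi(\pm L)=L$. Hence $L\le\psi\le2L$ on $[-L,L]$.

**Remark 2.6.** With three labels $p,q,t$, symmetric weights can transmit a signal in one direction only. By Lemma 2.1, a pixel on the edge $E_{pq}$ reacts to $g_p-g_q$. Two equally weighted neighbors at $E_{pt}(v)$ and $E_{tp}(v)$ add a multiple of $\psi(v)$ to this difference. Two equally weighted neighbors at $E_{pt}(u)$ and $E_{qt}(u)$ add nothing. In the following graph, these two patterns are the two directions of the same set of edges.

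**Theorem 2.7.** *Let $K\ge3$, $0<\varepsilon<1/K$ and $\rho<1/2$. There is an irreducible symmetric stochastic matrix $P\in\mathbb R^{15,15}$ with $\rho_{i,i}\ge\rho$ for all $i$, and a nonempty open subset of $\mathcal A$, on which the sequence (1) does not converge. Moreover, six pixels change their label infinitely often.*

*Proof.*

1. *The weights.* Set
$$
\beta:=\min\Big\{\frac1{10},\frac{1-2\rho}5\Big\},\qquad
\gamma:=\frac\beta2\tanh\frac L2,\qquad
\delta:=\frac L{32},
$$
$$
v_0:=L-\delta,\qquad
\zeta:=\frac{\gamma v_0+\beta\psi(v_0)}L .
$$
   Then $0<\gamma\le\beta/2$ and $0<\zeta\le5\beta/2\le1/4$. Let $(p,q,t)$ run through the permutations of $(1,2,3)$. The pixels are $a_{pq}$, $b_{pq}$ and $z_p$. The nonzero weights are given by the following undirected edges.

   | Edges | Weight of each |
   |---|---|
   | $a_{pq}\sim b_{pq}$ | $\gamma$ |
   | $a_{pq}\sim b_{pt}$ and $a_{pq}\sim b_{tp}$ | $\beta$ |
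   | $a_{pq}\sim z_q$ | $\zeta$ |
   | $a_{pq}\sim a_{qp}$ and the loop at $a_{pq}$ | $\sigma_a:=(1-\gamma-2\beta-\zeta)/2$ |
   | $b_{pq}\sim b_{qp}$ and the loop at $b_{pq}$ | $\sigma_b:=(1-\gamma-2\beta)/2$ |
   | the loop at $z_p$ | $1-2\zeta$ |

   The edges of weight $\beta$ at $b_{pq}$ lead to $a_{pt}$ and $a_{qt}$. All row sums are one, and the graph is connected. All self-weights are at least $(1-5\beta)/2\ge\max\{\rho,1/4\}$.

2. *Reduction to the plane.* Let $x(u,v)\in X^n$ have the rows $E_{pq}(u)$ at $a_{pq}$, $E_{pq}(v)$ at $b_{pq}$, and $L\mathbf e_p$ at $z_p$. The row $g$ of $Px(u,v)$ is
$$
\begin{aligned}
\sigma_a\psi(u)(\mathbf e_p+\mathbf e_q)+\gamma E_{pq}(v)+\beta\psi(v)(\mathbf e_p+\mathbf e_t)+\zeta L\mathbf e_q&\quad\text{at }a_{pq},\\
\sigma_b\psi(v)(\mathbf e_p+\mathbf e_q)+\gamma E_{pq}(u)+\beta E_{pt}(u)+\beta E_{qt}(u)&\quad\text{at }b_{pq}.
\end{aligned}
$$
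   In both cases $g_p,g_q\ge L/4$, while all other entries are at most $2\beta L\le L/5$. At $z_p$ we have $g_p\ge L/2\ge g_k$ for $k\neq p$. Lemma 2.1 and (3) give $\Phi(x(u,v))=x(u^+,v^+)$, where
$$
u^+=[u+h(v)],\qquad v^+=[v+\gamma u],\qquad h(v):=\gamma v+\beta\psi(v)-\zeta L .
$$

   Substitute $\xi:=(v_0-v)/\delta$ and $\eta:=-u/\delta$, and set $F(\xi):=h(v_0-\delta\xi)/(\gamma\delta)$. One iteration then computes
$$
\tilde\xi=\xi+\gamma\eta,\qquad\tilde\eta=\eta-\gamma F(\xi), \tag{9}
$$
   and truncates $\tilde\xi$ to $[-1,63]$ and $\tilde\eta$ to $[-32,32]$.

   The range $-1\le\xi\le7$ corresponds to $3L/4\le v\le L$. There, concavity of $\tanh$ gives $\frac34\le\tanh(v/2)/\tanh(L/2)\le1$. Consequently
$$
F(0)=0,\qquad F'(\xi)=2\,\frac{\tanh(v/2)}{\tanh(L/2)}-1\in\Big[\frac12,1\Big]\quad\text{for }-1\le\xi\le7. \tag{10}
$$

3. *An invariant polygon.* Define
$$
Q:=\{(\xi,\eta):\ -1\le\xi\le7,\ \ -32\le\eta\le2,\ \ \eta-\xi\le2,\ \ \xi+\eta\le7\}.
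$$
   For $(\xi,\eta)\in Q$, (9) and (10) imply four bounds.

   - Since $\xi+F(\xi)\ge-2$, we have $\tilde\eta-\tilde\xi=(1-\gamma)(\eta-\xi)-\gamma(\xi+F(\xi))\le2$.
   - If $\xi\ge0$, then $\tilde\eta\le\eta\le2$. Otherwise $\tilde\eta\le2+\xi-\gamma\xi\le2$.
   - If $\xi\ge4$, then $F(\xi)\ge2\ge\eta$, so $\tilde\xi+\tilde\eta\le\xi+\eta\le7$. Otherwise $\tilde\xi+\tilde\eta\le6+3\gamma\le7$.
   - We have $\tilde\xi\le\max\{\xi,\xi+\eta\}\le7$.

   Thus truncation can only raise $\tilde\xi$ to $-1$ or $\tilde\eta$ to $-32$. This preserves the four bounds, so $Q$ is invariant.

4. *Oscillation.* Start at $x(L,L)$, that is, at $(-1,-32)\in Q$. The function
$$
H(\xi,\eta):=\frac12\eta^2+\int_0^\xi F(s)\,\mathrm ds
$$
   is convex on $Q$, and the step (9) is orthogonal to $\nabla H$. So $H$ does not decrease in a step without truncation. After a step with truncation we have $\xi=-1$ or $\eta=-32$, and then $H\ge1/4$ by (10). Hence $H\ge1/4$ along the whole orbit.

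   The only fixed point in $Q$ is the origin. Indeed, if $\eta\neq0$, then $\xi$ is unchanged only for $\xi=-1$, and there $\eta$ increases. If $\eta=0$, then $\eta$ is unchanged only for $\xi=0$. Since $H(0,0)=0$ and the map is continuous, the orbit does not converge.

   Suppose that $\eta$ is eventually nonnegative or eventually nonpositive. Then $\xi$ is eventually monotone, and hence eventually of one sign. So $\eta$ is eventually monotone as well, and the orbit converges, a contradiction. Thus $u$ takes both signs infinitely often, and the label of $a_{pq}$ keeps changing between $p$ and $q$.

5. *An open set of data.* Write $x(L,L)_i=L\mathbf e_{\ell(i)}$. Consider all $A\in\mathcal A$ with
$$
4L<\log\frac{A_{i,\ell(i)}}{A_{i,k}}<5L\qquad\text{for all }i\text{ and all }k\ne\ell(i).
$$
   For $y:=(I_n+P)x^{(0)}$ and $k\ne\ell(i)$, the bound $\rho_{i,i}\ge1/4$ gives
$$
y_{i,\ell(i)}-y_{i,k}\ge4L(1+\rho_{i,i})-5L(1-\rho_{i,i})>L .
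$$
   By (3), all these $A$ lead to $x^{(1)}=x(L,L)$. ∎

Let $\rho_c(K,\varepsilon)$ be the infimum of all $\rho\in[0,1]$ such that (1) converges for every $n$, every symmetric stochastic $P$ with self-weights at least $\rho$, and every $A$. In this notation, [3, Theorem 2.4 i)] says that $\rho_c(K,0)=0$. Theorems 2.4 and 2.7 together with (4) give the following.

**Corollary 2.8.** *We have $\rho_c(2,\varepsilon)=0$. For $K\ge3$,*
$$
\frac12\le\rho_c(K,\varepsilon)\le\frac12+\frac{\log(K-1)}{2\log(1/\varepsilon-K+1)},
\qquad\text{and so}\qquad\lim_{\varepsilon\downarrow0}\rho_c(K,\varepsilon)=\frac12 .
$$

The construction above uses an exact symmetry of the graph. The next one needs no such symmetry, although its labels stay fixed while the assignment vectors oscillate. It realizes a ring of three units in which each inhibits the next. This mechanism is known from the repressilator [4] and from threshold-linear networks [8], where the couplings themselves are directed.

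Take pixels $t$ and $z_t$ for $t=1,2,3$, with indices modulo 3. Define a symmetric stochastic matrix $P^0$ by
$$
\rho^0_{t,t\pm1}=0.25,\qquad\rho^0_{t,z_t}=0.37,\qquad\rho^0_{t,z_{t+1}}=0.13,\qquad\rho^0_{z_t,z_t}=0.5 .
$$
All entries not determined by symmetry are zero. If there are further pixels $j$, we set $\rho^0_{i,j}:=0$ for the six pixels $i$ above.

**Theorem 2.9.** *Let $K\ge3$, $\varepsilon\le1/(K+10^4)$ and $n\ge6$. Let $P\in\mathbb R^{n,n}$ be any stochastic matrix with $\sum_j|\rho_{i,j}-\rho^0_{i,j}|\le10^{-4}$ for these six pixels $i$. Then (1) fails to converge for a nonempty open set of matrices $A$ whose entries all exceed $\varepsilon$.*

*Proof.* The assumption on $\varepsilon$ gives $L\ge9$. For $s\in[0,200]^3$ put $u_t:=L-Ls_t/100$. Let $\mathcal X(s)$ consist of all $x\in X^n$ with $x_t=E_{t,t+1}(u_t)$ and $x_{z_t}=L\mathbf e_t$ for $t=1,2,3$.

1. *Reduction.* Let $s\in[0,40]^3$ and $x\in\mathcal X(s)$. Then $u_t\ge0.6L$, and
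$$
\varphi(u_t)=L-\kappa_t,\qquad\varphi(-u_t)=\frac{Ls_t}{100}-\kappa_t,\qquad\text{where }0\le\kappa_t\le \mathrm e^{-u_t}\le0.005 .
$$
   At pixel $t$, the row $g$ of $P^0x$ has the entries
$$
\begin{aligned}
g_t&=0.25\,\varphi(-u_{t-1})+0.37L\ge0.37L,\\
g_{t+1}&=0.25\,\varphi(u_{t+1})+0.13L\ge0.37L,\\
g_{t-1}&=0.25\,\big(\varphi(u_{t-1})+\varphi(-u_{t+1})\big)\le0.35L,
\end{aligned}
$$
   and zeros elsewhere. At $z_t$ we have $g_t\ge0.7L$, and all other entries are at most $0.5L$.

   Replacing $P^0$ by $P$ changes each entry, and each difference of two entries, by at most $10^{-4}L$. Lemma 2.1 and (3) therefore give $\Phi(x)\in\mathcal X(s^+)$ with
$$
s_t^+=\max\Big\{0,\ s_t+1-\frac{s_{t-1}}4+\nu_t\Big\},\qquad
|\nu_t|\le\frac{25\cdot0.005}{L}+0.01\le0.05 . \tag{11}
$$

2. *Initial data.* Let $\Gamma(s)$ be the Euclidean distance from $s$ to $\mathbb R\mathbf 1$. Fix $x^*\in\mathcal X(0,0,10)$. By (11), $\Phi(x^*)\in\mathcal X(s)$ with $s$ within $0.05$ of $(0,1,11)$ in each entry. At each pixel $t$, Lemma 2.1 shows that $\theta$ strictly exceeds the entries of $x_t^*+(Px^*)_t$ outside $\{t,t+1\}$. At $z_t$, the inequalities in (3) are strict. By continuity, all $A$ near $\varepsilon\exp x^*$ satisfy
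$$
x^{(1)}\in\mathcal X(s^{(1)}),\qquad s^{(1)}\in[0,20]^3,\qquad\Gamma(s^{(1)})\ge1 .
$$
   This neighborhood contains a nonempty open set of matrices with all entries above $\varepsilon$.

3. *The orbit stays in $[0,40]^3$.* Otherwise let $R$ be the first index at which it leaves, say with $s_3^{(R)}>40$. Then (11) governs all steps up to $R$. No entry grows by more than $1.05$ per step. Hence $R\ge21$, and $s_3^{(r)}>23.2$ for $R-16\le r\le R$.

   In this range, each step lowers $s_1$ by at least $4.75$ or sets it to zero. So $s_1^{(r)}=0$ for $R-7\le r\le R$. From index $R-7$ on, $s_2$ grows by at least $0.95$ per step, and thus $s_2^{(R-1)}\ge5.7$. But then (11) gives $s_3^{(R)}\le s_3^{(R-1)}\le40$, a contradiction.

4. *The bound $\Gamma\ge1$ is preserved.* Suppose first that all $s_t^+$ are positive. The linear map $(s_t)_t\mapsto(s_t-s_{t-1}/4)_t$ preserves $\mathbb R\mathbf 1$ and its orthogonal complement. On the latter it multiplies norms by $\sqrt{21}/4$. Hence
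$$
\Gamma(s^+)\ge\frac{\sqrt{21}}4\,\Gamma(s)-0.05\sqrt3\ge1 .
$$
   If instead $s_t^+=0$ for some $t$, then $s_{t-1}\ge3.8$. The largest entry $m\ge3.8$ of $s$ is mapped to at least $0.75m+0.95\ge3.8$. So $\Gamma(s^+)\ge3.8/\sqrt2>1$.

5. *Conclusion.* If $s^{(r)}\to s^*$, then (11) gives $s_t^*\ge3.8$ for all $t$. The truncation at zero is then eventually inactive, so (11) also gives $s^*_t\le4.2$. Thus $\Gamma(s^*)\le0.2\sqrt3<1$, contradicting step 4. ∎

## 3 Relation to Gradient Methods and Assignment Flows

In [3, Subsection 2.3], iteration (1) is interpreted as a gradient ascent step followed by a reprojection. The gradient step is Euclidean in the logarithms, whereas the projection uses the Kullback–Leibler distance. For two labels the two fit together, as (6) shows. For three labels they need not.

In fact, for the matrix of Theorem 2.7 no continuous function $G$ on $X^n$ satisfies $G(\Phi(x))>G(x)$ at all non-fixed points. Such a function would force every accumulation point of an orbit to be fixed. In our example all accumulation points satisfy $H\ge1/4$, so none is fixed.

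This separates the filter from the assignment flow. In the parametrization studied in [10], that flow is a replicator equation driven by arithmetic averages of probability vectors. It converges from every positive initial value whenever the weights are symmetrizable [10, Theorem 1]. The corresponding statement for (1) is false, even for symmetric weights with positive diagonal.

The numerical scheme of [2] differs from the first formula in (1) by an additional factor $A_i$, see [3, Section 3]. If it is combined with the projection in (1), the two-label result carries over.

**Corollary 3.1.** *Let $K=2$ and let $P$ be reversible. Then (1), with $U_i^{(r+1)}$ replaced by $A_i\circ U_i^{(r+1)}$, converges at a geometric rate for every $A\in\mathcal A$.*

*Proof.* Iteration (6) becomes $u^+=[u+Pu+b]$ with $b_i:=\log(A_{i,1}/A_{i,2})$. The proof of Theorem 2.4 ii) applies with $f(u)=\frac12\langle u,Pu\rangle+\langle b,u\rangle$ and its gradient $Pu+b$ in place of $Pu$. ∎

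## 4 Examples

**Gaussian and nonlocal weights.** For $\varepsilon=10^{-10}$ the bound of Theorem 2.4 i), rounded up, is as follows.

| $K$ | 3 | 20 | 512 |
|---|---|---|---|
| $\rho^*$ | 0.508 | 0.535 | 0.579 |

The $3\times3$ Gaussian weights with standard deviation $0.5$ used in [3] have self-weight $(1+2\mathrm e^{-2})^{-2}>0.619$. With these weights the algorithm terminates for every image and every $K\le512$. The nonlocal weights of [3, Section 4] arise from a symmetric matrix by row normalization. They are reversible but in general not symmetric, and Theorem 2.4 ii) covers them for two labels.

**Limits that are not vertices.** The vertex statement of Theorem 2.4 i) does not extend to part ii). Take $K=2$ and uniform $5\times5$ weights on an image of even width, mirrored so that boundary pixels are repeated. Let $\chi$ be the stripe pattern with column values $1,-1,-1,1,1,-1,-1,\dots$. Then $P\chi=-\chi/5$. If $\|u^{(0)}-2L\chi\|_\infty<0.3L$, then (3) gives $u^{(1)}=L\chi$, and (6) gives $u^{(r)}=(4/5)^{r-1}L\chi$. On this open set of data all rows converge to $(\frac12,\frac12)$.

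**Oscillation with local neighborhoods.** Place the pixels $1,2,3,z_1,z_2,z_3$ of Theorem 2.9 at the grid positions
$$
(0,0),\quad(1,0),\quad(0,1),\quad(-1,0),\quad(0,-1),\quad(1,1).
$$
Then $P^0$ links only pixels in each other's $3\times3$ neighborhoods. Extend $P^0$ by the identity to the rest of the image. Let $P^1$ be the matrix of uniform mirrored $3\times3$ weights. Theorem 2.9 applies to
$$
P=(1-10^{-5})P^0+10^{-5}P^1 .
$$
So, for $\varepsilon=10^{-10}$ and three labels, non-convergence occurs on every image of size at least $3\times3$, with symmetric weights that are positive exactly on the $3\times3$ neighborhoods.

**Realization by features.** In [3], the row $A_i$ is proportional to $\exp(-(\alpha\mathcal D)_i)$. Here $\mathcal D$ contains the distances from features to prior features, and $\alpha$ is a stochastic matrix. If $\alpha$ is invertible, every $A\in\mathcal A$ arises in this way. Indeed, set $\mathcal D_{i,k}:=C-(\alpha^{-1}\log A)_{i,k}$, and let all other distances between the $n+K$ points equal $C$. For large $C$, all distances lie in $[2C/3,4C/3]$ and therefore define a metric.

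## 5 Conclusions

We have extended the convergence analysis of the multiplicative filter to the algorithm with $\varepsilon>0$. With two labels, reversible weights always give convergence. With more labels, self-weights above $\rho^*(K,\varepsilon)$ give finite termination, almost always at vertices. No bound below $1/2$ guarantees convergence, so the critical self-weight tends to $1/2$ as $\varepsilon\to0$, although it is zero at $\varepsilon=0$.

Two questions are not settled here:

i) What is the exact value of $\rho_c(K,\varepsilon)$ in the interval $[1/2,\rho^*]$ for fixed $K\ge3$ and $\varepsilon>0$?

ii) Can the iteration oscillate for uniform weights on square windows? Our oscillating examples use weights that vary from pixel to pixel.
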